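# Observability of a Degenerate Hyperbolic Equation on a Cylinder from the Top Boundary and Interior Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\partial_{tt}\varphi-\partial_{\theta\theta}\varphi-\partial_r(r^\alpha\partial_r\varphi)=0$ on $\mathbb T\times(0,1)$, $0\le\alpha<2$, with mixed Neumann–Dirichlet conditions. Yang and Zhong observe this equation from the top boundary and an interior strip. We keep the top boundary and replace the strip by finitely many curves, on which only the velocity is measured. The curves are graphs $\theta=g_p(y)$ of class $C^2$ in the travel-time variable $y$, with $g_p'(0)=0$. We prove that observability holds in some finite time if and only if there is no $y$ at which all the $g_p'$ and $g_p''$ vanish. Consequently one slanted segment can replace the strip when $\alpha=1$, whereas no finite family of graphs of class $C^2$ in $r\in[0,1]$ can do so when $1<\alpha<2$. In the latter range, a slanted segment gives a uniform time-averaged inequality for frequencies up to $\Lambda$ after a time of order $\Lambda^{\alpha-1}$, and this order is optimal.

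## 1. Introduction

This paper asks how much interior information is needed to observe a degenerate wave on the cylinder $\Omega=\mathbb T\times(0,1)$. For uniformly hyperbolic equations, observability from open sets is governed by the geometric control condition [2]. One-dimensional degenerate equations are treated in [1, 6]. On the cylinder, the top boundary $\Gamma$ is not enough, because it misses waves that travel almost horizontally. Yang and Zhong [13] therefore add an observation of the full energy on a vertical strip, and they regard the strip as imposed by the geometry.

Their strip may be arbitrarily narrow. It is then natural to ask whether it can be collapsed to a curve on which one scalar quantity is recorded. A vertical segment cannot work, since waves that are odd about it vanish on it. We want to know which curves do work, and whether the degeneracy affects the answer.

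The closest general result is due to Galkowski and Léautaud [5]. They observe nondegenerate waves from an interior hypersurface that all rays cross transversally, but they use both the trace and the normal derivative. They conjecture that one trace suffices for eigenfunctions if the hypersurface is also curved. Lower bounds with one trace are known for exact eigenfunctions of flat tori [3] and for density-one sequences of eigenfunctions in ergodic settings [10]. See also [12] for integrable systems and [7] for dispersive sums along space-time curves. Eigenfunction bounds do not give wave observability, which requires an estimate for whole spectral clusters. In the negative direction, damping on an interior curve of a strictly convex planar domain does not give uniform decay [8].

Our main contribution is a necessary and sufficient condition on the curves. To our knowledge it is new even for the flat cylinder $\alpha=0$, so we include the range $\alpha<1$. We consider

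$$
\begin{cases}
\partial_{tt}\varphi-\partial_{\theta\theta}\varphi-\partial_r(r^\alpha\partial_r\varphi)=0&\text{in }\Omega\times(0,T),\\
\varphi=0&\text{on }\Gamma\times(0,T),\\
r^\alpha\partial_r\varphi=0&\text{on }\Gamma^*\times(0,T),\\
\varphi(0)=\varphi^0,\quad \partial_t\varphi(0)=\varphi^1&\text{in }\Omega .
\end{cases}\tag{1.1}
$$

**Assumption 1.1 (Assumptions and notations).** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\Gamma=\mathbb T\times\{1\}$, $\Gamma^*=\mathbb T\times\{0\}$ and $\alpha\in[0,2)$. The travel time from $\Gamma^*$ is
$$
y=\int_0^r s^{-\alpha/2}\,ds=Lr^{1/d}\in[0,L],\qquad L=d=\frac2{2-\alpha}.
$$
The curves are $\Sigma_p=\{\theta=g_p(y)\}$, $p=1,\dots,P$, where
$$
g_p\in C^2([0,L];\mathbb R),\qquad g_p'(0)=0 .
$$
Let $H^1_\Gamma$ be the completion of the smooth functions on $\overline\Omega$ that vanish near $\Gamma$, for the form $\int_\Omega(|\partial_\theta u|^2+r^\alpha|\partial_ru|^2)\,d\theta\,dr$. Let $\mathcal A$ be the associated self-adjoint operator in $L^2(\Omega)$. By a solution we mean a solution of (1.1) with $(\varphi^0,\varphi^1)\in D(\mathcal A)\times H^1_\Gamma$. It has *frequency at most $\Lambda$* if its data are combinations of eigenfunctions with eigenvalues at most $\Lambda^2$.

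The conserved energy and the observation are
$$
E=\frac12\int_\Omega\big(|\partial_t\varphi|^2+|\partial_\theta\varphi|^2+r^\alpha|\partial_r\varphi|^2\big)\,d\theta\,dr,
$$
$$
\mathcal O_T(\varphi)=\int_0^T\!\!\int_\Gamma|\partial_r\varphi|^2\,d\theta\,dt+\sum_{p=1}^P\int_0^T\!\!\int_{\Sigma_p}|\partial_t\varphi|^2\,dr\,dt .
$$
We say that (1.1) is *observable* if there are $T,C>0$ such that $E\le C\,\mathcal O_T(\varphi)$ for all solutions.

**Theorem 1.2.** *Under Assumption 1.1, equation (1.1) is observable if and only if*
$$
\sum_{p=1}^P\big(|g_p'(y)|+|g_p''(y)|\big)>0\qquad\text{for every }y\in[0,L].\tag{1.2}
$$
*In that case there are $T_0,C>0$ such that $TE\le C\,\mathcal O_T(\varphi)$ for all solutions and all $T\ge T_0$.*

For one curve, (1.2) says that $g$ is a Morse function. For example, the curve $\theta=cr^{2-\alpha}=c(y/L)^2$ works for every $c\ne0$. For small $c$ it lies inside the strip of [13].

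For curves that are regular in the original variable $r$, the range $\alpha\in[1,2)$ of [13] splits in two.

**Corollary 1.3.** *Let $\alpha\in[1,2)$ and $\Sigma_p=\{\theta=\gamma_p(r)\}$ with $\gamma_p\in C^2([0,1])$, $p=1,\dots,P$. Then (1.1) is observable if and only if $\alpha=1$ and*
$$
\sum_p|\gamma_p'(0)|>0,\qquad \sum_p\big(|\gamma_p'(r)|+|\gamma_p''(r)|\big)>0\quad\text{for all } r\in(0,1].\tag{1.3}
$$

The next theorem measures the failure for $\alpha>1$.

**Theorem 1.4.** *Let $\alpha\in(1,2)$, and let the curves be as in Corollary 1.3.*

*(i) If (1.3) holds, there is $C>0$ such that $TE\le C\,\mathcal O_T(\varphi)$ whenever $\Lambda\ge1$, $T\ge C\Lambda^{\alpha-1}$, and $\varphi$ has frequency at most $\Lambda$.*

*(ii) For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $\Lambda$, some nonzero solution of frequency at most $\Lambda$ satisfies $\mathcal O_T(\varphi)\le\varepsilon TE$ for all $T\le c\Lambda^{\alpha-1}$.*

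**Remark 1.5.** (1) Every horizontal ray crosses every $\Sigma_p$ transversally, and every other ray reaches $\Gamma$. So (1.2) is not a condition of geometric control. It prevents two waves that circle the cylinder in opposite directions from cancelling on the curves. The delicate points are those where $g_p'=0$, and $y=0$ is always one of them.

(2) We do not determine the least $T_0$, and we do not treat curves with $g_p'(0)\neq0$.

(3) Only the setting of [13] is used. The time threshold $\sqrt2/(2-\alpha)$ stated there has to be enlarged. Indeed, for $\alpha=1$, a wave starting near $\Gamma^*$ opposite to the strip reaches neither sensor before a time close to $2$.

The proof has three ingredients. A radial multiplier reduces the problem to almost horizontal waves. A Dirichlet problem on the cylinder slit along a curve separates their trace from that of the remaining waves, which may graze the curve. Finally, a bilinear estimate shows that the two horizontal directions have almost orthogonal traces. This estimate (Lemma 3.3) is the main step. Its matching of dyadic scales in position and frequency is modelled on the uncertainty principle of Shubin, Vakilian and Wolff [9]. The passage from a stationary estimate to observability follows Burq and Zworski [4].

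Section 2 contains the spectral facts, the multiplier identities and the slit problem. Section 3 constructs the waves that escape observation and then proves the positive results.

## 2. Preliminary results

Unless stated otherwise, constants $c,C>0$ depend only on $\alpha$, the curves and fixed weight functions.

### 2.1. Solution spaces and spectrum

We work in the variables $(\theta,y)$, with complex-valued functions. We have $dr=(y/L)^{d-1}dy$, $\partial_y=r^{\alpha/2}\partial_r$, and
$$
\mathcal A=-\partial_{\theta\theta}+B,\qquad B=-\partial_{yy}-\frac{d-1}{y}\,\partial_y .
$$
Put $\nabla=(\partial_\theta,\partial_y)$ and $\operatorname{div}J=\partial_\theta J^\theta+\partial_yJ^y+\frac{d-1}yJ^y$, so that $\mathcal A=-\operatorname{div}\nabla$.

Integrals over $\Omega$, $\Gamma$ and a curve $\Sigma$ are taken with respect to $d\theta\,dr$, $d\theta$ and $dr$. The corresponding $L^2$ norms are $\|\cdot\|$, $\|\cdot\|_\Gamma$ and $\|\cdot\|_\Sigma$. For functions of $y$ alone, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(dr)$.

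Let $\nu=d/2-1\ge-1/2$, and let $L\mu_1<L\mu_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. The normalized functions $e_k=c_ky^{-\nu}J_\nu(\mu_ky)$ form an orthonormal basis of $L^2(dr)$, and $Be_k=\mu_k^2e_k$. The large-argument asymptotics of Bessel functions give
$$
\mu_1\ge c,\qquad \mu_{k+1}-\mu_k\ge c,\qquad y^{d-1}e_k(y)^2\le C .\tag{2.1}
$$
For these facts see [11, Chapters 7, 15 and 18].

The functions $e^{in\theta}e_k$ diagonalize $\mathcal A$, with eigenvalues $n^2+\mu_k^2$. Let $\mathcal E$ be their linear span. It is dense in $D(\mathcal A)$ and in $H^1_\Gamma$. Every $u\in\mathcal E$ is smooth and even in $y$, vanishes on $\Gamma$, and satisfies $\|u_y\|=\|B^{1/2}u\|\ge c\|u\|$. Sobolev's inequality in $\theta$ gives
$$
\|u\|_{\Sigma_p}\le C\|\nabla u\|.\tag{2.2}
$$

**Lemma 2.1.** *For $u\in\mathcal E$ and $\lambda\in\mathbb R$,*
$$
\|u\|+\|u_y\|\le C\big(\|u_y\|_\Gamma+\|(\mathcal A-\lambda^2)u\|\big),\qquad \|u_y\|_\Gamma^2\le C\|u_y\|\,\|Bu\|.\tag{2.3}
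$$

*Proof.* Put $Mu=yu_y+\frac d2u$. Integration by parts gives
$$
\operatorname{Re}\langle u,Mu\rangle=\operatorname{Re}\langle u_{\theta\theta},Mu\rangle=0,\qquad \operatorname{Re}\langle Bu,Mu\rangle=\|u_y\|^2-\tfrac L2\|u_y\|_\Gamma^2 .
$$
Thus $B$ may be replaced by $\mathcal A-\lambda^2$ in the last identity. Both estimates follow, since $\|Mu\|\le C\|u_y\|$ and $\|u_y\|\le C\|Bu\|$. ∎

By (2.2) and (2.3), $\mathcal O_T$ is continuous with respect to the data in $D(\mathcal A)\times H^1_\Gamma$.

### 2.2. Green's formula on the slit cylinder

Fix one curve $\Sigma=\{\theta=g(y)\}$. Put $s=\theta-g(y)$ and $N=\nabla s=(1,-g')$. Cutting $\Omega$ along $\Sigma$ gives $\Omega_g=\{0<s<2\pi\}$, with banks $\Sigma^-=\{s=0\}$ and $\Sigma^+=\{s=2\pi\}$. We write $\dot z=g'z_\theta+z_y$ for the derivative along the curve.

If $J$ is a Lipschitz field on $\overline{\Omega_g}$ with $J^y=0$ at $y=0$, then
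$$
\int_{\Omega_g}\operatorname{div}J=\int_{\Sigma^+}J\cdot N-\int_{\Sigma^-}J\cdot N+\int_\Gamma J^y.\tag{2.4}
$$
Let $s_+=s$ and $s_-=s-2\pi$. Applying (2.4) to $s_\pm J$ gives
$$
2\pi\int_{\Sigma^\pm}J\cdot N=\int_{\Omega_g}\big(J\cdot N+s_\pm\operatorname{div}J\big)-\int_\Gamma s_\pm J^y.\tag{2.5}
$$

Let $\lambda\ge1$ and $0\le\psi\in C^1([0,L])$. With derivatives taken inside $\Omega_g$, set
$$
[z]^2=\lambda^2\|z\|^2+\|\nabla z\|^2+\|(\mathcal A-\lambda^2)z\|^2,\qquad
Q_\psi(z)=\int_\Sigma\psi\big[(1+g'^2)\lambda^2|z|^2-|\dot z|^2\big].
$$

**Lemma 2.2.** *Let $z\in C^2(\overline{\Omega_g})$ have the same trace on both banks, with $z=0$ on $\Gamma$ and $z_y=0$ at $y=0$. Then $Q_\psi(z)\le C[z]^2$. If the trace on the banks is zero, then also $\|N\cdot\nabla z\|_{\Sigma^\pm}\le C[z]$.*

*Proof.* For a real $C^1$ field $X=X(y)$ with $X^y(0)=0$, consider the Rellich field
$$
J=2\operatorname{Re}\big(\overline{X\cdot\nabla z}\;\nabla z\big)-\big(|\nabla z|^2-\lambda^2|z|^2\big)X .
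$$
We have $J^y=0$ at $y=0$ and $J^y=X^y|z_y|^2$ on $\Gamma$. Moreover,
$$
\operatorname{div}J=-2\operatorname{Re}\big(\overline{X\cdot\nabla z}\,(\mathcal A-\lambda^2)z\big)+2\operatorname{Re}\big(\bar z_y\,X'\cdot\nabla z\big)-\big(|\nabla z|^2-\lambda^2|z|^2\big)\operatorname{div}X .
$$
Since $X^y/y$ is bounded, $\int(|J|+|\operatorname{div}J|)\le C[z]^2$.

We may take $X=\psi N$, because $g'(0)=0$. Using $(1+g'^2)|\nabla z|^2=|N\cdot\nabla z|^2+|\dot z|^2$ in (2.5), we obtain
$$
\int_{\Sigma^\pm}\psi|N\cdot\nabla z|^2+Q_\psi(z)=\frac{\psi(L)g'(L)}{2\pi}\int_\Gamma s_\pm|z_y|^2+O([z]^2).\tag{2.6}
$$
Since $s_-\le0\le s_+$, the term on $\Gamma$ is nonpositive for one choice of sign. This proves the first claim.

Now suppose that the trace is zero, and take $X=y(g',1)$. Then $J\cdot N=0$ on both banks, so (2.4) gives $L\|z_y\|^2_\Gamma\le C[z]^2$. The second claim follows from (2.6) with $\psi=1$. ∎

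### 2.3. The Dirichlet problem on the slit cylinder

In the coordinates $(s,y)$, the differential expression $\mathcal A$ becomes
$$
\mathcal A_g=-(1+g'^2)\partial_{ss}+2g'\partial_{sy}+\Big(g''+\frac{d-1}{y}g'\Big)\partial_s+B .
$$
Here and in the next proof, $\partial_y$ and $B$ act at fixed $s$. Let $\mathcal D$ be the completion of the span of the functions $\sin(ls/2)e_k(y)$, $l,k\ge1$, for the norm
$$
\|\mathcal A_0\phi\|=\big(\|\phi_{ss}\|^2+2\|\phi_{sy}\|^2+\|B\phi\|^2\big)^{1/2}.
$$

**Lemma 2.3.** *The operator $\mathcal A_g$ is self-adjoint on $\mathcal D$.*

*Proof.* The coefficient of $\partial_s$ is bounded, so $\mathcal A_g:\mathcal D\to L^2$ is bounded. By (2.4) and density, it is symmetric and $\langle\mathcal A_g\phi,\phi\rangle=\|\nabla\phi\|^2\ge\|\phi_s\|^2$. Since $\|\phi\|\le2\|\phi_s\|$, we get $\|\phi_s\|\le2\|\mathcal A_g\phi\|$.

The eigenfunction expansion gives $\langle B\phi,-\phi_{ss}\rangle=\|\phi_{sy}\|^2$. Hence
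$$
\operatorname{Re}\langle\mathcal A_g\phi,-\phi_{ss}\rangle\ge\|\phi_{ss}\|^2+\|\phi_{sy}-g'\phi_{ss}\|^2-C\|\phi_s\|\,\|\phi_{ss}\| .
$$
This bounds $\|\phi_{ss}\|$ and $\|\phi_{sy}\|$ by $C\|\mathcal A_g\phi\|$. The formula for $\mathcal A_g$ then bounds $\|B\phi\|$. Thus $\|\mathcal A_0\phi\|\le C\|\mathcal A_g\phi\|$.

The same estimate holds uniformly for the norm-continuous family $\mathcal A_{\tau g}$, $0\le\tau\le1$. Since $\mathcal A_0$ is onto, the method of continuity shows that $\mathcal A_g$ is onto. A surjective symmetric operator is self-adjoint. ∎

The next lemma bounds $Q_\psi(U)$ when only the trace of $U+\xi$ is known. It requires no estimate for the trace of $\xi$ itself.

**Lemma 2.4.** *Let $\lambda\ge1$ and $U,\xi\in\mathcal E$, with $\|(\mathcal A-\lambda^2)U\|\le\lambda\|U\|$. Then*
$$
Q_\psi(U)\le C\lambda\|U\|\,\Theta,\qquad \Theta=\lambda\|U+\xi\|_\Sigma+\lambda\|\xi\|+\|(\mathcal A-\lambda^2)\xi\| .
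$$

*Proof.* Put $f=(\mathcal A-\lambda^2-i\lambda)U$, so that $\|f\|\le2\lambda\|U\|$. By Lemma 2.3 there is $\phi\in\mathcal D$ with $(\mathcal A_g-\lambda^2-i\lambda)\phi=f$ and $\|\phi\|\le2\|U\|$. Since $\|\nabla\phi\|^2=\lambda^2\|\phi\|^2+\operatorname{Re}\langle f,\phi\rangle$, we have $[\phi]\le C\lambda\|U\|$.

Let $z=U-\phi$. It equals $U$ on both banks and solves $(\mathcal A-\lambda^2)z=i\lambda z$ in $\Omega_g$. The norm $[\phi]$ and the traces $N\cdot\nabla\phi=(1+g'^2)\phi_s\in L^2(\Sigma^\pm)$ depend continuously on $\phi\in\mathcal D$. By approximation with finite sums, Lemma 2.2 and Green's formula therefore apply to $\phi$ and $z$. In particular, the jump
$$
q=N\cdot\nabla z|_{\Sigma^+}-N\cdot\nabla z|_{\Sigma^-},
$$
to which only $\phi$ contributes, satisfies $\|q\|\le C\lambda\|U\|$.

Apply (2.4) to the fields $\overline{(z+\xi)}\,\nabla z$ and $z\nabla\bar\xi$, and subtract. This gives
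$$
\|\nabla z\|^2-(\lambda^2+i\lambda)\|z\|^2=\int_\Sigma q\,\overline{(U+\xi)}-\langle z,(\mathcal A-\lambda^2)\xi\rangle+i\lambda\langle z,\xi\rangle .
$$
Since $\|z\|\le3\|U\|$, the right side is at most $C\|U\|\Theta$ in modulus. Taking the imaginary part and then the real part, we find
$$
[z]^2=2\lambda^2\|z\|^2+\|\nabla z\|^2\le C\lambda\|U\|\Theta .
$$
Finally, $Q_\psi(U)=Q_\psi(z)\le C[z]^2$ by Lemma 2.2. ∎

## 3. Observability

### 3.1. A motivating example

We start with standing waves that concentrate near a circle $y=y_0$ and have a nodal line close to each curve. They prove all the negative statements.

**Lemma 3.1.** *Let $y_0\in[0,L]$ and $0<\sigma<L/4$. Let $n\ge n_0(\alpha)$ be an integer with $n\sigma^2\ge1$, and put*
$$
\kappa=\max_p\ \sup_{|y-y_0|\le\sigma}|\sin(ng_p(y))| .
$$
*There is a nonzero solution of frequency at most $2n$ such that, for all $T>0$,*
$$
\mathcal O_T(\varphi)\le C\Big[\kappa^2+\frac{T^2}{(n\sigma^2)^2}+n^{-1/2}\Big]\,TE .
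$$

*Proof.* Let $I=(y_0+\sigma/2,y_0+\sigma)$ if $y_0\le L/2$, and $I=(y_0-\sigma,y_0-\sigma/2)$ otherwise. Since $y\ge\sigma/2$ on $I$, rescaling a fixed bump gives $v\in C_0^\infty(I)$ with $\|v\|=1$, $\|v'\|\le C\sigma^{-1}$ and $\|Bv\|\le C\sigma^{-2}$. Its projection $v_n$ onto the modes $\mu_k\le n$ satisfies $\|v-v_n\|\le C(n\sigma)^{-2}\le C/n$.

Let $H=(n^2+B)^{1/2}$ and
$$
\varphi=\sin(n\theta)\,H^{-1}\sin(tH)v_n .
$$
Then $E=\frac\pi2\|v_n\|^2\ge1$ for large $n$. Since $0\le H-n\le B/(2n)$,
$$
\|\cos(tH)v_n-\cos(nt)v\|\le \frac{Ct}{n\sigma^2}+\frac Cn .
$$
Hence $\|\partial_t\varphi\|_{\Sigma_p}\le\kappa+Ct/(n\sigma^2)+C/n$. By (2.3), $\|\varphi_y\|_\Gamma^2\le Cn^{-2}\sigma^{-3}\le Cn^{-1/2}$. Integration in $t$ proves the lemma. ∎

Fix $\epsilon\in(0,1)$. Call $n$ *good* if $|\sin(ng_p(y_0))|\le\epsilon$ for all $p$. Good integers have bounded gaps. To see this, let $x=(g_p(y_0))_p\in\mathbb T^P$, and cover $\{nx:n\in\mathbb Z\}$ by finitely many $\epsilon$-balls with centres $n_lx$. For each integer $n$, one of the numbers $n-n_l$ is good.

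*Proof of necessity in Theorem 1.2.* Suppose that all $g_p'$ and $g_p''$ vanish at $y_0$. Let $n\to\infty$ through good integers, with $\sigma=(\epsilon n)^{-1/2}$. Then $\kappa\le\epsilon+n\cdot o(\sigma^2)=\epsilon+o(1)$. Lemma 3.1 gives
$$
\limsup\ \mathcal O_T(\varphi)/E\le CT(1+T^2)\epsilon^2 .
$$
Since $\epsilon$ is arbitrary, observability fails for every $T$. ∎

*Proof of Theorem 1.4 (ii).* Take $y_0=0$. Here $|g_p(y)-g_p(0)|\le Cy^d$ and $1-2/d=\alpha-1>0$. For large $\Lambda$, choose a good $n\in[\Lambda/4,\Lambda/2]$, and put $\sigma=\epsilon n^{-1/d}$. Then $\kappa\le C\epsilon$ and $n\sigma^2=\epsilon^2n^{\alpha-1}\ge1$. For large $\Lambda$ and all $T\le\epsilon^3\Lambda^{\alpha-1}$, Lemma 3.1 gives $\mathcal O_T(\varphi)\le C\epsilon^2TE$. Choose $\epsilon$ with $C\epsilon^2\le\varepsilon$. ∎

### 3.2. Cut-off decomposition

We treat the two positive results together. Let $m\ge2$ be real. We say that the curves have *type $m$* if there are a finite set $Z\subset[0,L]$ containing $0$ and nonnegative functions $\psi_p\in C^1([0,L])$, with $\sum_p\psi_p=1$, such that
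$$
|g_p'|\ge c\rho^{m-1},\qquad \rho\,|g_p''|\le C|g_p'|\qquad\text{on }\operatorname{supp}\psi_p,\tag{3.1}
$$
where $\rho(y)=\operatorname{dist}(y,Z)$.

Condition (1.2) implies type $2$. Indeed, take a partition of unity subordinate to the open sets $\{|g_p'|+|g_p''|>0\}$. The zeros of $g_p'$ in $\operatorname{supp}\psi_p$ are simple, hence finite in number. Let $Z$ consist of these zeros and $0$.

For the curves of Corollary 1.3 we have $d\ge2$ and
$$
g_p'=\gamma_p'(r)\Big(\frac yL\Big)^{d-1},\qquad g_p''=\gamma_p''(r)\Big(\frac yL\Big)^{2d-2}+\frac{d-1}L\,\gamma_p'(r)\Big(\frac yL\Big)^{d-2}.\tag{3.2}
$$
In particular they satisfy Assumption 1.1. Condition (1.3) implies type $d$. The construction is the same, except that $0$ is included in the $p$-th open set when $\gamma_p'(0)\ne0$. For such $p$, near $0$, we have $|g_p'|\ge cy^{d-1}$ and $|g_p''|\le Cy^{d-2}$, which gives (3.1).

Now let $\lambda\ge1$ and $0<\delta<1/4$. Let $V$ be the span of the functions $e^{in\theta}e_k$ with
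$$
n\ge1,\qquad \mu_k\le\delta\lambda,\qquad |n^2+\mu_k^2-\lambda^2|\le\delta\lambda^{2/m}.\tag{3.3}
$$
These are the almost horizontal modes that travel in one direction. They satisfy
$$
|n-\lambda|\le\lambda^{-1}\big(\mu_k^2+\delta\lambda^{2/m}\big)\le2\delta\lambda .\tag{3.4}
$$
Thus $n\ge\lambda/2$, and (3.3) allows at most one $n$ for each $k$.

Every $u\in\mathcal E$ has an orthogonal decomposition
$$
u=U_++U_-+\xi,\qquad U_+\in V,\quad \overline{U_-}\in V .
$$
Each mode of $\xi$ violates the second or the third inequality in (3.3). With $f=(\mathcal A-\lambda^2)u$, it follows that
$$
\lambda\|\xi\|\le\delta^{-1}\big(\|u_y\|+\lambda^{1-2/m}\|f\|\big),\qquad \|(\mathcal A-\lambda^2)\xi\|\le\|f\|.\tag{3.5}
$$

### 3.3. Preliminary identities

Let $\Sigma=\{\theta=g(y)\}$ be one of the curves, and put $D_\theta=-i\partial_\theta$. In this subsection and the next, $C$ is independent of $\lambda$ and $\delta$.

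**Lemma 3.2.** *If $\delta$ is small enough, then for all $\lambda\geq1$ and $U\in V$,*
$$
\|U\|_\Sigma\le\|U\|,\qquad \|U_y\|_\Sigma\le\|U_y\| .\tag{3.6}
$$
*Moreover, for every Lipschitz function $\chi:[0,L]\to[0,1]$,*
$$
\Big|2\pi\int_\Sigma\chi|U|^2-\int_\Omega\chi|U|^2\Big|\le C\delta\|U\|^2+C\lambda^{-1}\|\chi'U\|\,\|U_y\| .\tag{3.7}
$$

*Proof.* Let $M$ be the least constant such that $\|U\|_\Sigma\le M\|U\|$ and $\|U_y\|_\Sigma\le M\|U_y\|$ on the finite-dimensional space $V$. Let $(W,W^\sharp)$ be either $(U,U_y)$ or $(U_y,-BU)$, and consider the current $J=\operatorname{Im}(\overline W\nabla W)$.

Since $U_{yy}=-BU-\frac{d-1}yU_y$, in both cases $J^y=\operatorname{Im}(\overline WW^\sharp)$. This vanishes at $y=0$ and at $y=L$. Also,
$$
J\cdot N=\lambda|W|^2+\operatorname{Re}\big(\overline W(D_\theta-\lambda)W\big)-g'\operatorname{Im}(\overline WW^\sharp).
$$
By (3.3) and (3.4),
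$$
\|(D_\theta-\lambda)W\|+\|W^\sharp\|\le3\delta\lambda\|W\| .
$$
Since $V$ is invariant under $D_\theta$ and $B$, the same bound holds for the norms on $\Sigma$ of these two functions, with an extra factor $M$.

The divergence of $J$ is $-\operatorname{Im}(\overline U(\mathcal A-\lambda^2)U)$ in the first case and $-\operatorname{Im}(\overline{U_y}\,\partial_y(\mathcal A-\lambda^2)U)$ in the second. In both cases $\int|\operatorname{div}J|\le\delta\lambda\|W\|^2$. Dividing (2.5) by $\lambda$, we obtain
$$
\big|2\pi\|W\|_\Sigma^2-\|W\|^2\big|\le C\delta(1+M^2)\|W\|^2 .
$$
Hence $2\pi M^2\le1+C\delta(1+M^2)$, and $M\le1$ for small $\delta$.

For (3.7), apply (2.5) to $\chi J$ with $W=U$. The only new term is the integral of $s\chi'J^y$. ∎

### 3.4. Interaction of the two directions

**Lemma 3.3.** *Let $a\in C^1([0,L])$, and suppose that $g$ satisfies the inequalities (3.1) on $\operatorname{supp}a$. For every $\varepsilon>0$ there is $\delta_1>0$ such that, for all $\delta\le\delta_1$ and $\lambda\ge1$,*
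$$
\Big|\int_\Sigma a\,U\widetilde U\Big|\le\varepsilon\|U\|\,\|\widetilde U\|,\qquad U,\widetilde U\in V .
$$

The product $U\widetilde U$ oscillates like $e^{2i\lambda g}$. For a piece of radial frequency $\eta$, we use this oscillation where $\lambda\rho^{m-1}$ is much larger than $\eta$. We show that the piece has little mass elsewhere.

*Proof.* Normalize $\|U\|=\|\widetilde U\|=1$. Let $R\ge1$ be a parameter, on which the constants $C$ will not depend. For $j\ge0$, define
$$
\eta_j=2^jR^{-2}\lambda^{1/m},\qquad \sigma_j=2^{j/(m-1)}R\lambda^{-1/m}.
$$
These satisfy
$$
\lambda\sigma_j^{m-1}=R^{m+1}\eta_j,\qquad \lambda\sigma_0^m=R^m,\qquad \sigma_j\eta_j\ge\sigma_0\eta_0=\frac1R,\qquad \frac{\sigma_j}{\eta_j}\le R^3\lambda^{-2/m}.\tag{3.8}
$$

Write $U=\sum_{j\geq0} U_j$. Here $U_0$ contains the modes with $\mu_k\le\eta_0$, and $U_j$ those with $\eta_{j-1}<\mu_k\le\eta_j$. Put $b_j=\|U_j\|$, so that $\sum b_j^2=1$. For $j\ge1$, only indices with $\eta_j\le2\delta\lambda$ occur, and we keep only these. For them,
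$$
\sum_{j\ge1}\frac{\eta_j}\lambda\le4\delta,\qquad \sigma_j\le(2R^{m+1}\delta)^{1/(m-1)}.\tag{3.9}
$$
We assume that $\delta\le R^{-4}$, that $2R^{m+1}\delta\le1$, and that Lemma 3.2 applies. By (3.4), the modes of $U_j$ satisfy $|n-\lambda|\le2\eta_j^2/\lambda\le2\eta_j$ for every $j\geq0$.

*Step 1. Frequency bounds on the curve.* Let $v_j=e^{-i\lambda g}U_j|_\Sigma$. Then
$$
v_j'=e^{-i\lambda g}\big(\partial_yU_j+ig'(D_\theta-\lambda)U_j\big)\big|_\Sigma ,
$$
so (3.6) gives
$$
\|v_j\|\le b_j,\qquad \|v_j'\|\le C\eta_jb_j .\tag{3.10}
$$

For $j\ge1$, let $Y=B^{-1}U_j\in V$ and $\zeta=e^{-i\lambda g}Y_y|_\Sigma$. Then $\zeta(0)=0$, $\|\zeta\|\le2b_j/\eta_j$, and
$$
\zeta'+\frac{d-1}y\zeta=-v_j+ig'e^{-i\lambda g}\,\partial_y(D_\theta-\lambda)Y\big|_\Sigma .
$$
By (3.6), the last term has norm at most $C\eta_jb_j/\lambda$. Integrating by parts, we get, for every Lipschitz $h$ with $h(L)=0$,
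$$
|\langle v_j,h\rangle|\le Cb_j\Big(\frac{\|h'\|}{\eta_j}+\frac{\eta_j}\lambda\|h\|\Big),\qquad j\ge1.\tag{3.11}
$$

*Step 2. Each piece has little mass near $Z$.* Set
$$
\chi_j=\min\{1,(2-\rho/\sigma_j)_+\},\qquad F_j=\chi_jv_j,\qquad G_j=(1-\chi_j)v_j .
$$
Since $|\chi_j'|\le1/\sigma_j\le R\eta_j$, (3.10) gives
$$
\|F_j'\|+\|G_j'\|\le CR\eta_jb_j .\tag{3.12}
$$

The set $\{\rho\le2\sigma_j\}$ has length at most $C\sigma_j$ in the variable $y$. The function $U_0$ contains at most $C\eta_0$ modes. By (2.1) and the Cauchy–Schwarz inequality, $y^{d-1}|U_0|^2\le C\eta_0$ pointwise. Therefore
$$
\|F_0\|^2\le C\sigma_0\eta_0=C/R.\tag{3.13}
$$

Now let $j\ge1$. For fixed $n$, (3.3) confines the $\mu_k$ occurring in $U_j$ to an interval of length $2\delta\lambda^{2/m}/\eta_j$. There are at most $1+C\delta\lambda^{2/m}/\eta_j$ of them. Orthogonality in $\theta$, (2.1) and (3.8) yield
$$
\int_{\Omega\cap\{\rho\le2\sigma_j\}}|U_j|^2\le C\sigma_j\Big(1+\frac{\delta\lambda^{2/m}}{\eta_j}\Big)b_j^2\le C(\sigma_j+R^3\delta)\,b_j^2=:\beta_j^2b_j^2 .
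$$
We transfer this bound to the curve by (3.7):
$$
\|F_j\|^2\le\int_\Sigma\chi_j|U_j|^2\le C\Big(\beta_j^2+\delta+\frac{\eta_j}{\lambda\sigma_j}\beta_j\Big)b_j^2 .
$$
Here $\eta_j/(\lambda\sigma_j)=R^{-m-1}\sigma_j^{m-2}\le1$. By (3.9), it follows that
$$
\|F_j\|\le\beta b_j\qquad(j\ge1),\tag{3.14}
$$
where $\beta=\beta(R,\delta)$ is independent of $j$ and $\lambda$, and $\beta\to0$ as $\delta\to0$ for fixed $R$.

*Step 3. Summation near $Z$.* Put $S_j=\sum_{1\le l\le j}F_l$, with $S_j=0$ for $j\le0$, and let $M=\max_j\|S_j\|$. Fix an integer $K\ge m-1$. If $l\le j-K$, then $2\sigma_l\le\sigma_j$, so $\chi_j=1$ on the support of $F_l$. By (3.11) and (3.12),
$$
|\langle F_j,S_{j-K}\rangle|=|\langle v_j,S_{j-K}\rangle|\le Cb_j\Big(R\sum_{l\le j-K}2^{l-j}b_l+\frac{\eta_j}\lambda M\Big).
$$

Expand the squared norm of any partial sum. Use (3.14) for the pairs with $|j-l|<K$, and the last estimate for the other pairs. Young's inequality for sequences and (3.9) give
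$$
M^2\le2K\beta^2+CR\,2^{-K}+C\delta M .
$$
Given $R$, choose $K$ large and then $\delta$ small, so that $M\le R^{-1/2}$. Put $v=\sum_{j\ge0}v_j$ and $G=\sum_{j\ge0}G_j$. By (3.6) and (3.13),
$$
\|v\|\le1,\qquad \|v-G\|\le CR^{-1/2},\qquad \|G\|\le C .\tag{3.15}
$$

*Step 4. Oscillation away from $Z$.* The function $G_j$ vanishes where $\rho\le\sigma_j$, and $\sigma_j^{m-1}$ doubles with $j$. By (3.8) and the Cauchy–Schwarz inequality, almost everywhere,
$$
\frac{|G'|}{\lambda\rho^{m-1}}\le R^{-m-1}\sum_{j:\,\sigma_j\le\rho}\Big(\frac{\sigma_j}\rho\Big)^{m-1}\frac{|G_j'|}{\eta_j}\le2R^{-m-1}\Big(\sum_j\frac{|G_j'|^2}{\eta_j^2}\Big)^{1/2}.
$$
Also $\lambda\rho^m\ge R^m$ on the support of $G$. Together with (3.12) and (3.15), these bounds give
$$
\Big\|\frac{G'}{\lambda\rho^{m-1}}\Big\|+\Big\|\frac{G}{\lambda\rho^m}\Big\|\le CR^{-m}.\tag{3.16}
$$

Define $\widetilde v$ and $\widetilde G$ from $\widetilde U$ in the same way. By (3.1) and $y\ge\rho$, on $\operatorname{supp}a\setminus Z$ we have
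$$
\Big|\frac a{g'}\Big|\le C\rho^{1-m},\qquad \Big|\Big(\frac a{g'}\Big)'\Big|+\Big|\frac a{yg'}\Big|\le C\rho^{-m}.
$$
The product $aG\widetilde G$ vanishes at $y=L$ and near every zero of $g'$, including $y=0$. We may therefore integrate by parts without boundary terms. By (3.15) and (3.16),
$$
\Big|\int ae^{2i\lambda g}G\widetilde G\,dr\Big|\le\frac1{2\lambda}\int\Big|\Big(\partial_y+\frac{d-1}y\Big)\frac{aG\widetilde G}{g'}\Big|\,dr\le CR^{-m}.
$$

Since $\int_\Sigma aU\widetilde U=\int ae^{2i\lambda g}v\widetilde v\,dr$, this estimate and (3.15) give $|\int_\Sigma aU\widetilde U|\le CR^{-1/2}$. Choose $R$ with $CR^{-1/2}\le\varepsilon$, and then $\delta_1$ as in Step 3. ∎

### 3.5. Multiplier argument

We now combine the multiplier estimate of Lemma 2.4 with Lemmas 3.2 and 3.3.

**Theorem 3.4.** *Under Assumption 1.1, suppose that the curves have type $m\ge2$. Then, for all $\lambda\in\mathbb R$ and $u\in\mathcal E$,*
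$$
\|\nabla u\|+|\lambda|\,\|u\|\le C(1+|\lambda|)^{1-2/m}\|(\mathcal A-\lambda^2)u\|+C\|u_y\|_\Gamma+C|\lambda|\sum_p\|u\|_{\Sigma_p}.\tag{3.17}
$$

*Proof.* Put $f=(\mathcal A-\lambda^2)u$. From $\|\nabla u\|^2=\lambda^2\|u\|^2+\langle f,u\rangle$ and $\|u\|\le C\|\nabla u\|$, we get $\|\nabla u\|\le C(|\lambda|\|u\|+\|f\|)$. So it suffices to bound $|\lambda|\|u\|$. Lemma 2.1 does this for $|\lambda|\le1$. Since (3.17) is even in $\lambda$, we may assume $\lambda\ge1$.

Decompose $u$ as in Section 3.2, and let $U=U_++U_-$. By (3.3), (3.4) and (3.6),
$$
\|\dot U_\pm\mp i\lambda g_p'U_\pm\|_{\Sigma_p}\le C\delta\lambda\|U\| .
$$
Write $Q_p$ for the form $Q_{\psi_p}$ on $\Sigma_p$. Then
$$
\lambda^{-2}Q_p(U)=\int_{\Sigma_p}\psi_p\big(|U_+|^2+|U_-|^2\big)+2\operatorname{Re}\int_{\Sigma_p}\psi_p(1+2g_p'^2)\,U_+\overline{U_-}+O(\delta\|U\|^2).
$$
Apply (3.7) to the first integral. Apply Lemma 3.3 to the second, with $a=\psi_p(1+2g_p'^2)$ and $\widetilde U=\overline{U_-}$. Since $\sum\psi_p=1$,
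$$
\sum_pQ_p(U)\ge\Big(\frac1{2\pi}-C\delta-P\varepsilon\Big)\lambda^2\|U\|^2\ge\frac18\lambda^2\|U\|^2,
$$
once $\varepsilon$ and then $\delta$ are fixed small enough.

By (3.3), $\|(\mathcal A-\lambda^2)U\|\le\lambda\|U\|$. So Lemma 2.4 applies on each curve, with $U+\xi=u$. It gives
$$
\lambda\|U\|\le C\Big(\lambda\sum_p\|u\|_{\Sigma_p}+\lambda\|\xi\|+\|f\|\Big).
$$
Now use (3.5) to bound $\lambda\|\xi\|$, and (2.3) to bound $\|u_y\|$. This proves (3.17). ∎

*Proof of sufficiency in Theorem 1.2, and of Theorem 1.4 (i).* Suppose that the curves have type $m$. Let $\varphi$ have frequency at most $\Lambda\ge1$, and let $T\ge1$. Fix a real $\chi\in C_0^\infty(0,1)$ with $\int\chi^2=1$, and put $h=\chi(t/T)\varphi$. Then
$$
f:=(\partial_{tt}+\mathcal A)h=\frac2T\chi'(t/T)\,\partial_t\varphi+\frac1{T^2}\chi''(t/T)\,\varphi,\qquad \int\|f\|^2dt\le\frac{CE}T .
$$
The Fourier transforms in time satisfy $\widehat h(\lambda)\in\mathcal E$ and $(\mathcal A-\lambda^2)\widehat h=\widehat f$.

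For $|\lambda|\le2\Lambda$ we apply (3.17). For $|\lambda|>2\Lambda$ we have $\|\widehat f\|\ge\frac34\lambda^2\|\widehat h\|$, and hence $\|\nabla\widehat h\|+|\lambda|\|\widehat h\|\le C\|\widehat f\|$. Plancherel's theorem gives
$$
\int\big(\|\nabla h\|^2+\|\partial_th\|^2\big)dt\le C\Lambda^{2-4/m}\frac ET+C\int\Big(\|h_y\|_\Gamma^2+\sum_p\|\partial_th\|^2_{\Sigma_p}\Big)dt .
$$
The left side is at least $TE-CE/T$. By (2.2), the last integral is at most $C\,\mathcal O_T(\varphi)+CE/T$. Therefore
$$
\Big(T-\frac{C\Lambda^{2-4/m}}T\Big)E\le C\,\mathcal O_T(\varphi).
$$
Thus $TE\le C\,\mathcal O_T(\varphi)$ for all $T\ge C_0\Lambda^{1-2/m}$, with $C_0$ independent of $\Lambda$.

Under (1.3) we take $m=d$. Since $1-2/d=\alpha-1$, this proves Theorem 1.4 (i). Under (1.2) we take $m=2$. The threshold is then independent of $\Lambda$, and the inequality extends to all solutions by density. ∎

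*Proof of Corollary 1.3.* By (3.2), for $y>0$ the derivatives $g_p'$ and $g_p''$ both vanish exactly when $\gamma_p'$ and $\gamma_p''$ both vanish. At $y=0$ we have $g_p'(0)=0$. Moreover $g_p''(0)=\gamma_p'(0)/2$ if $\alpha=1$, and $g_p''(0)=0$ if $\alpha>1$. So (1.2) holds if and only if $\alpha=1$ and (1.3) holds. The corollary follows from Theorem 1.2. ∎
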